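# An intermixed method with moving weights for the combination of monotone Lipschitz mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermixed viscosity algorithm of Khuangsatung and Kangtunyakarn finds common solutions of two mixed variational inequalities and a fixed-point problem from a fixed combination $aA+(1-a)B$ of inverse strongly monotone operators. If the operators are only monotone and Lipschitz continuous, every fixed combination can have spurious solutions. Assuming that common solutions exist, we restore strong convergence in a real Hilbert space by a Tseng correction and moving weights $a_n$ that satisfy an explicit excitation condition. One resolvent per sequence and step still suffices. Conversely, in dimension at least three, convergence for all problems forces the quadratic variation of the weights to dominate the viscosity parameters $\alpha_n$. This condition is also sufficient for finite-dimensional unconstrained problems whose convex term has a Lipschitz gradient. In every Hilbert space of dimension at least three, we obtain exact criteria for several families of weights. For example, if the weights sweep $[0,1]$ at speed $\omega_n\downarrow0$ and $\alpha_n/\omega_n^2$ has a limit, the method converges for all problems exactly when this limit is zero.

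**Keywords:** Mixed variational inequalities; Intermixed algorithm; Monotone operators; Quadratic variation; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $P_C$ for the metric projection and $\mathrm{Fix}(T)$ for the fixed-point set of a mapping $T$. Given $A:C\to H$ and a proper, convex, lower semicontinuous function $f:H\to\mathbb R\cup\{+\infty\}$, the *mixed variational inequality* asks for $x\in C\cap\operatorname{dom}f$ with
$$\langle y-x,Ax\rangle+f(y)-f(x)\ge0,\qquad\forall y\in C. \tag{1.1}$$
Its solution set is written $VI(C,A,f)$.

Kangtunyakarn [1] treated two variational inequalities at once through a convex combination of their operators. Yao, Kang, and Li [2] introduced intermixed algorithms, in which two viscosity iterations [3] supply each other's anchors; see also [4]. Khuangsatung and Kangtunyakarn [5] joined the two ideas. For inverse strongly monotone $A,B$ with a common solution, they proved that
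$$VI(C,A,f)\cap VI(C,B,f)=VI\bigl(C,aA+(1-a)B,f\bigr),\qquad 0<a<1. \tag{1.2}$$
Their algorithm consists of the recursion
$$\begin{cases}z_n=b_1x_n+(1-b_1)T_1x_n,\\ x_{n+1}=(1-\beta_n)z_n+\beta_nP_C\bigl(\alpha_ng_1(y_n)+(1-\alpha_n)J_1(x_n-\gamma_1(a_1A_1+(1-a_1)B_1)x_n)\bigr)\end{cases}\tag{1.3}$$
and the symmetric recursion for $y_n$. Here $J_i$ is a resolvent, $T_i$ is nonexpansive, and $g_i$ is a contraction. Their main theorem [5, Theorem 3.1] asserts strong convergence to the solution of
$$x^*=P_{\Omega_1}g_1(y^*),\qquad y^*=P_{\Omega_2}g_2(x^*), \tag{1.4}$$
where $\Omega_i=\mathrm{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)$.

For a single operator, Tseng's correction [6] allows one to replace inverse strong monotonicity by monotonicity and Lipschitz continuity. A viscosity version is given in [7], and recent diagonal methods in [8]. For combinations this is not enough, because (1.2) itself fails. In $\mathbb R^3$, the monotone operators
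$$Ax=e_1\times x,\qquad Bx=e_2\times x \tag{1.5}$$
have no common zero except the origin, yet every combination $aA+(1-a)B$ vanishes on a line. Common solutions can be computed by treating the operators separately, either all at each step [9] or in turn with bounded gaps [10]. These results do not cover a method driven by combinations that change slowly, slightly, or rarely.

**Question.** Does the combination method extend to monotone Lipschitz operators if its weight moves, and how much movement is needed?

Theorem 3.1 gives such an extension under an excitation condition on the weights. Theorem 3.2 shows that in dimension at least three the sums of $(a_{n+1}-a_n)^2$ must dominate those of $\alpha_n$. By Theorem 3.3, this is an exact criterion when $C=H$ is finite-dimensional and the gradients $\nabla f_i$ are Lipschitz. Corollary 3.4 gives exact criteria in any dimension at least three. In particular, when the relevant ratios have limits:

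- a sweep of $[0,1]$ with speed decreasing to zero must have speed of larger order than $\sqrt{\alpha_n}$, and this suffices;
- if $C=H$ and the $\nabla f_i$ are $\nu$-Hölder, an alternating perturbation of a constant weight must have amplitude of larger order than $\alpha_n^{\nu/(1+\nu)}$, and this suffices.

Variable weights in combinations of nonexpansive mappings are studied in [11], and thresholds for vanishing resolvent parameters in [12]. The present difficulty is different, since in (1.5) no weight at all gives the correct solution set. Our blockwise use of the Cauchy–Schwarz inequality follows the analysis of quasi-cyclic orders [13], and the term "excitation" comes from adaptive identification [14]. The counterexamples with slowly moving kernels use the familiar fact that many projections through small angles turn a vector with little loss of length; see [15].

Section 2 contains the tools and Sect. 3 the main results. Applications are given in Sect. 4 and examples in Sect. 5.

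## 2 Preliminary

**Definition 2.1.** A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *inverse strongly monotone* if this inner product is at least $\delta\|Ax-Ay\|^2$ for some $\delta>0$. Such a mapping is monotone and $1/\delta$-Lipschitz.

A mapping $T:C\to C$ is *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in\mathrm{Fix}(T)$. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.2** ([16]).

(a) *If $D$ is nonempty, closed, and convex, then $\langle u-P_Du,q-P_Du\rangle\le0$ for all $u\in H$ and $q\in D$.*

(b) *A quasi-nonexpansive $T:C\to C$ has a closed convex fixed-point set. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*

(c) *If $h$ is proper, convex, and lower semicontinuous and $\gamma>0$, then $(I+\gamma\partial h)^{-1}$ is everywhere defined and nonexpansive.*

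Now let $A,B:C\to H$ be monotone and $L$-Lipschitz, let $0<\gamma<1/L$, and suppose $C\cap\operatorname{dom}f\ne\emptyset$. Put $J=(I+\gamma\partial(f+\delta_C))^{-1}$, where $\delta_C$ is the indicator function of $C$.

If $\operatorname{dom}f\subset C$, this is the resolvent of $f$ used in [5]. In general $\delta_C$ cannot be omitted: for $C=[1,2]$, $f(x)=x^2$, and $A=0$, the solution of (1.1) is $1$, while the resolvent of $f$ fixes only $0$.

For $a\in[0,1]$ and $x\in C$, define
$$\begin{aligned}F_a&=aA+(1-a)B,& S_ax&=J(x-\gamma F_ax),\\ K_ax&=S_ax-\gamma(F_aS_ax-F_ax),& r_a(x)&=\|x-S_ax\|.\end{aligned}\tag{2.1}$$
Thus $K_a$ is Tseng's operator for $F_a$. For $v\in C$ and $y\in C\cap\operatorname{dom}f$, put
$$\Psi_a(v,y)=\langle F_ay,v-y\rangle+f(v)-f(y).$$
This quantity is nonnegative when $y\in VI(C,F_a,f)$. For $0<\nu\le1$, we call the data *$\nu$-smooth* if $C=H$ and $f$ is real-valued and differentiable, with $\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|^\nu$ for some $L_f>0$.

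Parts (a) and (b) of the next lemma are standard [6].

**Lemma 2.3.** *Let $x,x'\in C$, $y\in C\cap\operatorname{dom}f$, and $0\le a\le a'\le1$.*

(a) *We have $\|K_ax-x\|\le2r_a(x)$ and*
$$\|K_ax-y\|^2\le\|x-y\|^2-(1-\gamma^2L^2)r_a(x)^2-2\gamma\Psi_a(S_ax,y). \tag{2.2}$$

(b) *The set $VI(C,F_a,f)$ is closed and convex. If $x_k\in C$, $x_k\rightharpoonup q$, and $r_a(x_k)\to0$, then $q\in VI(C,F_a,f)$.*

(c) *We have $|r_a(x)-r_a(x')|\le3\|x-x'\|$ and*
$$r_0(x)+r_1(x)\le r_a(x)+r_{a'}(x)+\gamma\bigl(1-(a'-a)\bigr)\|Ax-Bx\|. \tag{2.3}$$

(d) *For $1$-smooth data,*
$$(a'-a)\bigl(r_0(x)+r_1(x)\bigr)\le(1+\gamma L_f)\bigl(r_a(x)+r_{a'}(x)\bigr).$$

(e) *For $\nu$-smooth data there is $c_f>0$ such that, for all $v\in H$ and $q\in VI(H,A,f)\cap VI(H,B,f)$,*
$$\Psi_a(v,q)\ge c_f\|\nabla f(v)-\nabla f(q)\|^{1+1/\nu}.$$

*Proof.* (a) Put $v=S_ax$. The definition of $J$ gives
$$\langle x-v-\gamma F_ax,v-y\rangle\ge\gamma\bigl(f(v)-f(y)\bigr).$$
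Adding $\gamma\langle F_av,v-y\rangle\ge\gamma\langle F_ay,v-y\rangle$, we get
$$\langle x-K_ax,v-y\rangle\ge\gamma\Psi_a(v,y). \tag{2.4}$$
Both claims follow from $\|K_ax-v\|\le\gamma Lr_a(x)$ and the identity
$$\|x-y\|^2-\|K_ax-y\|^2=\|x-v\|^2-\|K_ax-v\|^2+2\langle x-K_ax,v-y\rangle.$$

(b) The set of $q\in C$ with $\Psi_a(q,y)\le0$ for all $y\in C\cap\operatorname{dom}f$ is closed and convex. By monotonicity, it contains $VI(C,F_a,f)$. Conversely, let $q$ belong to it. Then $f(q)<\infty$, and testing with $y_t=q+t(y-q)$ gives, by convexity,
$$\langle F_ay_t,y-q\rangle+f(y)-f(q)\ge0.$$
Letting $t\downarrow0$ shows that the two sets coincide. For the last claim, $S_ax_k\rightharpoonup q$ and $x_k-K_ax_k\to0$. Hence (2.4) and weak lower semicontinuity give $\Psi_a(q,y)\le0$.

(c) The mapping $S_a$ is $2$-Lipschitz, which gives the first claim. Also
$$\|S_0x-S_ax\|\le\gamma a\|Ax-Bx\|,\qquad\|S_1x-S_{a'}x\|\le\gamma(1-a')\|Ax-Bx\|,$$
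which gives (2.3).

(d) Here $x-S_ax=\gamma F_ax+\gamma\nabla f(S_ax)$. Subtracting the same identity for $a'$ yields
$$\gamma(a'-a)\|Ax-Bx\|\le(1+\gamma L_f)\bigl(r_a(x)+r_{a'}(x)\bigr).$$
Multiply (2.3) by $a'-a$ and insert this bound.

(e) We have $F_aq=-\nabla f(q)$. Thus $\varphi=\Psi_a(\cdot,q)\ge0$ has the $\nu$-Hölder gradient $\nabla f-\nabla f(q)$, and
$$0\le\varphi(v-h)\le\varphi(v)-\langle\nabla\varphi(v),h\rangle+\frac{L_f}{1+\nu}\|h\|^{1+\nu}.$$
Minimizing over $h$ gives the claim with $c_f=\frac{\nu}{1+\nu}L_f^{-1/\nu}$. □

We turn to the parameters. Fix $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and write $\alpha(E)=\sum_{n\in E}\alpha_n$. A *block* is a finite nonempty set of consecutive positive integers.

**Definition 2.4.** A *window sequence* is a sequence of blocks $W_k$ with $\min W_k\to\infty$ and $\sup_k\alpha(W_k)<\infty$. A set $E\subset\mathbb N$ is *negligible* if $\alpha(E\cap W_k)\to0$ for every window sequence.

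Finite sets are negligible, as are subsets and finite unions of negligible sets. If $h_n\ge0$ and $\sum_{n\in W_k}\alpha_nh_n\to0$ for every window sequence, then $\{n:h_n>\delta\}$ is negligible for each $\delta>0$.

The following is a variant of Xu's lemma [17].

**Lemma 2.5.** *Let $\{\xi_n\}$ and $\{\zeta_n\}$ be bounded real sequences and let $\theta>0$. Suppose that, for all large $n$,*
$$\xi_{n+1}\le(1-\tau_n)\xi_n+\tau_n\zeta_n,\qquad\theta\alpha_n\le\tau_n\le\min\{1,2\alpha_n\}.$$
*If $E=\{n:\zeta_n>\zeta\}$ is negligible, then $\limsup\xi_n\le\zeta$.*

*Proof.* Let $D$ bound both $h_n=(\xi_n-\zeta)^+$ and $(\zeta_n-\zeta)^+$. For large $n$,
$$h_{n+1}\le(1-\tau_n)h_n+2D\alpha_n\mathbf 1_E(n).$$
Fix $S>0$. For large $n$, let $W_n$ be the shortest block ending at $n-1$ with $\alpha(W_n)\ge S$. These blocks form a window sequence, and
$$h_n\le De^{-\theta S}+2D\alpha(E\cap W_n).$$
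Let $n\to\infty$ and then $S\to\infty$. □

For weights $\{a_n\}\subset[0,1]$ and a block $G$, put $d_n=|a_{n+1}-a_n|$ and $\operatorname{osc}G=\max_{l\in G}a_l-\min_{l\in G}a_l$.

**Definition 2.6.** The weights are *exciting* if there are a finite set $V\subset[0,1]$, an integer $\bar n$, and, for each $n\in\mathcal N=\{n\ge\bar n:\alpha_n>0\}$, a block $G_n=\{s_n,\dots,t_n\}$ with $t_n\ge n$ and $o_n=\operatorname{osc}G_n>0$, such that:

- (E1) if $n<s_n$, then $a_n=a_{n+1}=\dots=a_{s_n-1}\in V$;
- (E2) $\mu_n/o_n\to0$, where $\mu_n=\sum_{l=\min\{n,s_n\}}^{t_n-1}\alpha_l$;
- (E3) $\Lambda_l=\sum_{n\in\mathcal N:\,l\in G_n}\alpha_n|G_n|/o_n^2\to0$ as $l\to\infty$.

They are *fully exciting* if the blocks can be chosen so that, in addition, $o_n\to1$.

Thus each viscosity step is assigned a block on which the weight moves. The step either lies in that block or is joined to it by a period of constant weight. Condition (E3) prevents any part of the movement from being assigned too much viscosity.

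## 3 Main results

We keep the form of (1.3), let the weights move, and add Tseng's correction.

**Theorem 3.1.** *For $i=1,2$, let $f_i:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and let $A_i,B_i:C\to H$ be monotone and $L_i$-Lipschitz. Let $T_i:C\to C$ be quasi-nonexpansive with $I-T_i$ demiclosed at zero, and suppose that*
$$\Omega_i=\mathrm{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)\ne\emptyset.$$
*Let $g_i:C\to H$ be $\sigma_i$-Lipschitz with $\sigma_1\sigma_2<1$. Choose $\gamma_i\in(0,1/L_i)$, $b_i\in(0,1)$, and $\{a_{i,n}\}\subset[0,1]$, and let $K^i_a$ be the operator (2.1) for the $i$th data. Starting from $x_1,y_1\in C$, define*
$$\begin{cases}w_n=b_2y_n+(1-b_2)T_2y_n,\\ y_{n+1}=(1-\beta_n)w_n+\beta_nP_C\bigl(\alpha_ng_2(x_n)+(1-\alpha_n)K^2_{a_{2,n}}y_n\bigr),\\ z_n=b_1x_n+(1-b_1)T_1x_n,\\ x_{n+1}=(1-\beta_n)z_n+\beta_nP_C\bigl(\alpha_ng_1(y_n)+(1-\alpha_n)K^1_{a_{1,n}}x_n\bigr).\end{cases}\tag{3.1}$$
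*Suppose that:*

(i) $\alpha_n\in[0,1]$, $\alpha_n\to0$, *and* $\sum\alpha_n=\infty$;

(ii) $0<\underline\beta\le\beta_n\le\overline\beta<1$;

(iii) *for each $i$, one of the following holds:*

- (a) *$\{a_{i,n}\}$ is fully exciting;*
- (b) *$\{a_{i,n}\}$ is exciting and the $i$th data are $1$-smooth;*
- (c) *the $i$th data are $\nu$-smooth and $\alpha_n=o\bigl(|a_{i,n+1}-a_{i,n}|^{1+1/\nu}\bigr)$.*

*Then (1.4) has a unique solution $(x^*,y^*)$, and $x_n\to x^*$ and $y_n\to y^*$ strongly.*

*Proof.* **Step 1: existence and boundedness.** The sets $\Omega_i$ are closed and convex by Lemmas 2.2 and 2.3. Since $P_{\Omega_1}g_1P_{\Omega_2}g_2$ is a contraction of $\Omega_1$, (1.4) has a unique solution.

We work with $\{x_n\}$ and omit the index $i=1$; the other sequence is symmetric. Put
$$\lambda_n=\alpha_n\beta_n,\quad u_n=g_1(y_n),\quad u=g_1(y^*),\quad Z(a)=\mathrm{Fix}(T)\cap VI(C,F_a,f).$$
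Then $\Omega\subset Z(a)$ for every $a$. By (2.2),
$$\|x_{n+1}-q\|\le(1-\lambda_n)\|x_n-q\|+\lambda_n\|u_n-q\|,\qquad q\in Z(a_n). \tag{3.2}$$

We may assume $\sigma_1,\sigma_2>0$. Set $\sigma=\sqrt{\sigma_1\sigma_2}$ and
$$N_n=\max\bigl\{\|x_n-x^*\|/\sqrt{\sigma_1},\ \|y_n-y^*\|/\sqrt{\sigma_2}\bigr\}.$$
Inequality (3.2) and its counterpart give $N_{n+1}\le(1-\lambda_n)N_n+\lambda_n(\sigma N_n+M_0)$ for a constant $M_0$. Hence $N_n\le\max\{N_1,M_0/(1-\sigma)\}$. Choose $M$ with $\|x_n-x^*\|\le M$ and $\|u_n-x^*\|\le M$ for all $n$.

**Step 2: estimates for arbitrary weights.** Put
$$\rho_n=\|x_n-Tx_n\|+r_{a_n}(x_n),\qquad\psi_n=\Psi_{a_n}(S_{a_n}x_n,x^*)\ge0.$$
Quasi-nonexpansiveness gives
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-b(1-b)\|x_n-Tx_n\|^2.$$
Write $r=r_{a_n}(x_n)$ and $c_0=1-\gamma^2L^2$. When $\alpha_n\le1/2$, expanding the square and using Lemma 2.3(a) gives
$$\begin{aligned}\|\alpha_nu_n+(1-\alpha_n)K_{a_n}x_n-x^*\|^2\le{}&(1-2\alpha_n)\|x_n-x^*\|^2-\tfrac14(c_0r^2+2\gamma\psi_n)\\&+2\alpha_n\langle u_n-x^*,x_n-x^*\rangle+4M\alpha_nr+4M^2\alpha_n^2.\end{aligned}$$
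We have $4M\alpha_nr\le c_0r^2/8+32M^2\alpha_n^2/c_0$. By (ii) and the convexity of $\|\cdot\|^2$, there are $c>0$, $M_1$, and $n_0$ such that, for $n\ge n_0$,
$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&(1-2\lambda_n)\|x_n-x^*\|^2+2\lambda_n\langle u_n-x^*,x_n-x^*\rangle\\&-c(\rho_n^2+\psi_n)+M_1\alpha_n^2.\end{aligned}\tag{3.3}$$
Summing over a block $W$ with $\min W\ge n_0$ yields
$$\sum_{n\in W}(\rho_n^2+\psi_n)\le M_2\bigl(1+\alpha(W)\bigr). \tag{3.4}$$
Since $x_n\in C$, (3.1) also gives
$$\|x_{n+1}-x_n\|\le2\rho_n+2M\alpha_n. \tag{3.5}$$

Define the full residual
$$R(x)=\|x-Tx\|+r_0(x)+r_1(x).$$
By Lemma 2.3(b) and demiclosedness, the weak limit of a sequence along which $R\to0$ belongs to $\Omega$.

For a block $G=\{s,\dots,t\}$, put $\rho(G)=\sum_{l\in G}\rho_l$ and $m(G)=\sum_{l=s}^{t-1}\alpha_l$. For $j,l\in G$, Lemma 2.3(c) and (3.5) give
$$r_{a_l}(x_j)\le\rho_l+3\|x_j-x_l\|\le7\rho(G)+6Mm(G).$$
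Apply this to the smallest and largest weights on $G$. Since $\{Ax_j-Bx_j\}$ is bounded, (2.3) implies
$$R(x_j)\le M_3\bigl(\rho(G)+m(G)+1-\operatorname{osc}G\bigr),\qquad j\in G. \tag{3.6}$$
For $1$-smooth data, Lemma 2.3(d) gives, after enlarging $M_3$,
$$(\operatorname{osc}G)\,R(x_j)\le M_3\bigl(\rho(G)+m(G)\bigr),\qquad j\in G. \tag{3.7}$$

**Step 3: three negligible sets.** In cases (a) and (b), use the notation of Definition 2.6 and put $n'=\max\{n,s_n\}\in G_n$. In case (c), put $\mathcal N=\mathbb N$ and $n'=n$. We claim that, for every $\delta>0$ and $q\in\Omega$, the following sets are negligible:
$$\{n:\rho_n>\delta\},\quad\{n\in\mathcal N:R(x_{n'})>\delta\},\quad\{n\in\mathcal N:\|x_n-q\|-\|x_{n'}-q\|>\delta\}. \tag{3.8}$$

Let $\{W_k\}$ be a window sequence. By (3.4) and $\alpha_n\to0$, we have $\sum_{W_k}\alpha_n\rho_n^2\to0$. This settles the first set.

Consider cases (a) and (b). Let $\widehat W_k$ be the smallest block containing $W_k$ and all $G_n$ with $n\in W_k\cap\mathcal N$. By (E2), $\mu_n\to0$, so $\alpha(\widehat W_k)\le\alpha(W_k)+3$ for large $k$. Since $\sum\alpha_n=\infty$, it follows that $\min\widehat W_k\to\infty$. The Cauchy–Schwarz inequality, (E3), and (3.4) now give
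$$\sum_{n\in W_k\cap\mathcal N}\alpha_n\frac{\rho(G_n)^2}{o_n^2}\le\sum_{n\in W_k\cap\mathcal N}\frac{\alpha_n|G_n|}{o_n^2}\sum_{l\in G_n}\rho_l^2\le\sum_{l\in\widehat W_k}\Lambda_l\rho_l^2\to0.$$
By (E2), together with (3.6) in case (a) and (3.7) in case (b),
$$R(x_{n'})\le M_3\rho(G_n)/o_n+o(1).$$
Hence the second set is negligible.

For the third set, put $M_q=\sup_l\|u_l-q\|$ and
$$\Delta_l=\|x_l-q\|-\|x_{l+1}-q\|+M_q\alpha_l.$$
By (3.2), $\Delta_l\ge0$, and the sums $\sum_{\widehat W_k}\Delta_l$ are bounded by telescoping. For fixed $l$, consider the indices $n\in W_k\cap\mathcal N$ with $n\le l<n'$. If $n_*$ is the least of them, their $\alpha_n$ sum to at most $\mu_{n_*}$. Therefore
$$\sum_{n\in W_k\cap\mathcal N}\alpha_n\sum_{l=n}^{n'-1}\Delta_l\le\Bigl(\sup_{n\in\mathcal N,\ n\ge\min W_k}\mu_n\Bigr)\sum_{l\in\widehat W_k}\Delta_l\to0.$$
The inner sum on the left is at least $\|x_n-q\|-\|x_{n'}-q\|$, so the third set is negligible.

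In case (c) the third set is empty. Put $\kappa=1+1/\nu\ge2$ and $\pi_n=\|\nabla f(S_{a_n}x_n)-\nabla f(x^*)\|$. The identity $x-S_ax=\gamma F_ax+\gamma\nabla f(S_ax)$ gives
$$\|F_{a_n}x_n+\nabla f(x^*)\|\le\rho_n/\gamma+\pi_n.$$
Using this at $n$ and $n+1$, we obtain
$$d_n\|Ax_n-Bx_n\|=\|F_{a_{n+1}}x_n-F_{a_n}x_n\|\le\frac{\rho_n+\rho_{n+1}}\gamma+\pi_n+\pi_{n+1}+L\|x_{n+1}-x_n\|.$$
The sequence $\{\rho_n\}$ is bounded, and $c_f\pi_n^\kappa\le\psi_n$ by Lemma 2.3(e). Thus (3.4) and (3.5) show that the sums $\sum_{W_k}d_n^\kappa\|Ax_n-Bx_n\|^\kappa$ are bounded. Since $\alpha_n=o(d_n^\kappa)$,
$$\sum_{n\in W_k}\alpha_n\|Ax_n-Bx_n\|^\kappa\to0.$$
By (2.3), $R(x_n)\le2\rho_n+\gamma\|Ax_n-Bx_n\|$. The claim follows.

**Step 4: the projection inequality.** We show that, for every $\varepsilon>0$,
$$E_\varepsilon=\{n:\langle u-x^*,x_n-x^*\rangle>\varepsilon\}\quad\text{is negligible.}\tag{3.9}$$
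Suppose that this fails. Let $X$ be the closed linear span of $x^*$ and the $x_n$, and let $\{q_j\}$ be dense in the separable set $\Omega\cap X$. The complement of $\mathcal N$ is negligible. By Step 3, there are $n_k\in E_\varepsilon\cap\mathcal N$ with $n_k\to\infty$ and
$$\rho_{n_k}\le\frac1k,\qquad R(x_{n_k'})\le\frac1k,\qquad\|x_{n_k}-q_j\|-\|x_{n_k'}-q_j\|\le\frac1k\quad(j\le k).$$
Passing to a subsequence, assume that $x_{n_k}\rightharpoonup p$ and $x_{n_k'}\rightharpoonup p'$. Then $p'\in\Omega\cap X$. By density and boundedness,
$$\limsup_k\bigl(\|x_{n_k}-p'\|^2-\|x_{n_k'}-p'\|^2\bigr)\le0. \tag{3.10}$$

We prove that $p=p'$ by an argument of Opial type [18]. This is immediate if $n_k'=n_k$ infinitely often. Otherwise, (E1) lets us pass to a subsequence on which $n_k<n_k'$ and $a_l=\bar a$ for $n_k\le l<n_k'$, with one fixed $\bar a\in V$. Since $\rho_{n_k}\to0$, we have $p\in Z(\bar a)$. Applying (3.2) with $q=p$ and using $\mu_{n_k}\to0$ gives
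$$\limsup_k\bigl(\|x_{n_k'}-p\|^2-\|x_{n_k}-p\|^2\bigr)\le0. \tag{3.11}$$
The expressions in (3.10) and (3.11) add up to $2\langle x_{n_k'}-x_{n_k},p'-p\rangle$, which tends to $2\|p'-p\|^2$.

Hence $p=p'\in\Omega$. But $\langle u-x^*,p-x^*\rangle\ge\varepsilon$ and $x^*=P_\Omega u$, contradicting Lemma 2.2(a).

**Step 5: strong convergence.** Let $D_1=\limsup\|x_n-x^*\|$ and $D_2=\limsup\|y_n-y^*\|$. By (3.9),
$$\zeta_n:=\langle u_n-x^*,x_n-x^*\rangle+\frac{M_1\alpha_n}{2\beta_n}\le\sigma_1D_1D_2+2\varepsilon$$
outside a negligible set. Apply Lemma 2.5 to (3.3) with $\tau_n=2\lambda_n$, and let $\varepsilon\to0$. We get $D_1^2\le\sigma_1D_1D_2$, so $D_1\le\sigma_1D_2$. Symmetrically, $D_2\le\sigma_2D_1$. Since $\sigma_1\sigma_2<1$, both numbers vanish. □

For the converse results, fix $L>0$, $\gamma_1=\gamma_2=\gamma\in(0,1/L)$, $b_1,b_2\in(0,1)$, and sequences satisfying (i) and (ii). Take $a_{1,n}=a_{2,n}=a_n$. A *problem* consists of data as in Theorem 3.1 with $L_1=L_2=L$. We call the weights *valid* for a class of problems if (3.1) converges strongly to the solution of (1.4) for each problem in the class and all starting points.

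The quadratic variation condition is
$$\sum_{n\in W_k}(a_{n+1}-a_n)^2\to\infty\quad\text{for every window sequence with }\inf_k\alpha(W_k)>0. \tag{Q}$$

**Theorem 3.2.** *Let $\dim H\ge3$.*

(a) *Weights that are valid for all $1$-smooth problems satisfy* (Q). *In particular, weights with $|a_{n+1}-a_n|=O(\sqrt{\alpha_n})$ are not valid for this class.*

(b) *Weights that are valid for all problems also satisfy $\operatorname{osc}W_k\to1$ for every window sequence with $\inf_k\alpha(W_k)>0$.*

(c) *If $|a_n-\bar a|^{1+1/\nu}=O(\alpha_n)$ for some $\bar a\in[0,1]$, then the weights are not valid for the class of $\nu$-smooth problems.*

*Proof.* We use identical data for $i=1,2$, with $T_i=I$ and $g_i\equiv u$. The examples lie in $\mathbb R^2$ or $\mathbb R^3$. They extend to $H$ by composing $A,B,f$ with the orthogonal projection and adding the orthogonal complement to $C$. In each of them $P_\Omega u=0$.

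(a) Take $C=\mathbb R^3$, $f=0$, $Ax=Le_1\times x$, $Bx=Le_2\times x$, and $u=e_1+e_2$. Then $F_ax=Lw(a)\times x$, where $w(a)=ae_1+(1-a)e_2$ and $1/\sqrt2\le\|w(a)\|\le1$. The unit vectors $q_n=w(a_n)/\|w(a_n)\|$ satisfy
$$\langle u,q_n\rangle\ge1,\qquad\delta_n:=\|q_{n+1}-q_n\|\le4d_n.$$

The operator $K_{a_n}=I-\gamma F_{a_n}+\gamma^2F_{a_n}^2$ fixes $q_n$ and preserves $q_n^\perp$. On that plane it multiplies norms by $\sqrt{1-s^2+s^4}$, where $s=\gamma L\|w(a_n)\|\in[\gamma L/\sqrt2,\gamma L]$. Thus
$$x_{n+1}=U_nx_n+\lambda_nu,\qquad U_n=(1-\beta_n)I+\beta_n(1-\alpha_n)K_{a_n}.$$
Here $U_nq_n=(1-\lambda_n)q_n$, and $U_n$ has norm at most a constant $\vartheta<1$ on $q_n^\perp$.

Suppose that $x_n\to0$ and that (Q) fails. There is then a window sequence with $\alpha(W_k)\ge\tau>0$ and $\sum_{W_k}\delta_n^2\le D^2$ for some $D$. Put
$$\eta_k=\sup_{n\ge\min W_k}\|x_n\|,\qquad h_n=\langle x_n,q_n\rangle,\qquad\xi_n=\|x_n-h_nq_n\|.$$
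For $n\in W_k$,
$$\xi_{n+1}\le\operatorname{dist}(x_{n+1},\mathbb Rq_n)+\eta_k\delta_n\le\vartheta\xi_n+\sqrt2\,\alpha_n+\eta_k\delta_n.$$
By Minkowski's inequality, $Y_k=(\sum_{W_k}\xi_{n+1}^2)^{1/2}$ satisfies
$$(1-\vartheta)Y_k\le\eta_k+\sqrt2\Bigl(\sum_{W_k}\alpha_n^2\Bigr)^{1/2}+\eta_kD\to0.$$

On the other hand,
$$h_{n+1}=(1-\lambda_n)h_n+\lambda_n\langle u,q_n\rangle+\langle x_{n+1},q_{n+1}-q_n\rangle.$$
Since $\langle q_{n+1},q_{n+1}-q_n\rangle=\delta_n^2/2$, it follows that
$$h_{n+1}-h_n\ge\lambda_n(1-\eta_k)-\eta_k\delta_n^2/2-\xi_{n+1}\delta_n.$$
Summing over $W_k$, for large $k$, gives
$$2\eta_k\ge\underline\beta\tau(1-\eta_k)-\eta_kD^2/2-Y_kD.$$
In the limit $0\ge\underline\beta\tau$, which is impossible.

(b) Suppose that the condition fails. After passing to a subsequence and, if necessary, exchanging the roles of $A$ and $B$, we have $a_n\le1-\varepsilon$ on windows with $\alpha(W_k)\ge\tau>0$. Take
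$$C=\{(s,t):s\ge0\},\quad f=0,\quad A(s,t)=L(-t,s),\quad B\equiv(L/\varepsilon,0),\quad u=(0,1).$$
Then $\Omega=\{(0,t):t\le0\}$, while $u\in Z(a)$ for $a\le1-\varepsilon$. By (3.2), $\|x_n-u\|$ is multiplied by at most $e^{-\underline\beta\tau}$ across each $W_k$. This excludes $x_n\to0$.

(c) Let $\kappa=1+1/\nu$, and suppose $|a_n-\bar a|^\kappa\le D\alpha_n$ for large $n$. Choose $\delta\in(0,L]$ with $\gamma D\delta^\kappa<1$. On $C=\mathbb R^2$, take
$$U(s,t)=(-t,s),\quad A=\delta(1-\bar a)U,\quad B=-\delta\bar aU,\quad f(s,t)=\frac{|s|^{1+\nu}}{1+\nu},\quad u=(0,1).$$
Then $\Omega=\{0\}$ and $F_a=\delta(a-\bar a)U$. Young's inequality gives
$$\Psi_a\bigl((s,t),u\bigr)=-\delta(a-\bar a)s+\frac{|s|^{1+\nu}}{1+\nu}\ge-\frac{\delta^\kappa|a-\bar a|^\kappa}{\kappa}.$$
By (2.2) and $\kappa\ge2$, for large $n$,
$$\|x_{n+1}-u\|^2\le(1-\lambda_n)\|x_n-u\|^2+\lambda_n\gamma D\delta^\kappa.$$
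Hence $\limsup\|x_n-u\|<1$, and $x_n\not\to0$. □

**Theorem 3.3.** *If $3\le\dim H<\infty$, the weights are valid for all $1$-smooth problems if and only if* (Q) *holds.*

*Proof.* Necessity is Theorem 3.2(a). For sufficiency, Steps 1 and 2 of the proof of Theorem 3.1 apply to arbitrary weights, and Step 5 needs only (3.9). It is therefore enough to show that $\operatorname{dist}(x_n,\Omega)\to0$, since then every $E_\varepsilon$ is finite.

Fix $\tau>0$. For large $n$, choose a block $W_n$ ending at $n-1$ with $\tau\le\alpha(W_n)\le2\tau$. Inequality (3.7) for $G=\{l,l+1\}$ reads
$$d_lR(x_l)\le M_3(\rho_l+\rho_{l+1}+\alpha_l).$$
By (3.4), the sums $\sum_{W_n}d_l^2R(x_l)^2$ are bounded. Condition (Q) thus provides $l_n\in W_n$ with $R(x_{l_n})\to0$. Compactness gives $\operatorname{dist}(x_{l_n},\Omega)\to0$. Applying (3.2) with $q=P_\Omega x_{l_n}$, we find
$$\operatorname{dist}(x_n,\Omega)\le\operatorname{dist}(x_{l_n},\Omega)+4M\tau.$$
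Since $\tau$ is arbitrary, the result follows. □

**Corollary 3.4.** *Let $H$ have any dimension at least three, finite or infinite.*

(a) *(Switching.) Weights $a_n\in\{0,1\}$ are valid for all problems if and only if they change infinitely often and $\alpha(E_k)\to0$, where $E_k$ is the $k$th maximal block of equal weights.*

(b) *(Rare departures from a constant.) Let $n_{k+1}\ge n_k+2$, $a_{n_k}=0$, $a_{n_k+1}=1$, and $a_n=\bar a\in[0,1]$ otherwise. These weights are valid for all problems if and only if $\alpha(E_k)\to0$, where $E_k=\{n_{k-1}+2,\dots,n_k+1\}$.*

(c) *(Sweeping.) Let $a_n=\operatorname{dist}(\theta_n,2\mathbb Z)$, where $\theta_{n+1}-\theta_n=\omega_n>0$ and $\omega_n\downarrow0$. Suppose $\alpha_n/\omega_n^2\to\ell\in[0,\infty]$. These weights are valid for all problems if and only if $\ell=0$.*

(d) *(Alternating perturbations.) Let $a_n=\bar a+(-1)^n\varepsilon_n\in[0,1]$ with $\varepsilon_n>0$. Suppose $\alpha_n/\varepsilon_n^{1+1/\nu}\to\ell\in[0,\infty]$. These weights are valid for all $\nu$-smooth problems if and only if $\ell=0$.*

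(e) *Given arbitrary weights, some $\{\alpha_n\}$ satisfying* (i) *makes them valid for all $1$-smooth problems if and only if $\sum(a_{n+1}-a_n)^2=\infty$.*

*Proof.* (a), (b) In both cases $\sum_{E_k}d_n^2\le3$. Theorem 3.2(a), applied to subblocks of the $E_k$, gives necessity. It also excludes eventually constant weights.

For sufficiency, let $n\in E_k$. In (a), take $V=\{0,1\}$ and $G_n=\{\max E_k,\max E_k+1\}$. In (b), take $V=\{\bar a\}$ and $G_n=\{n_k,n_k+1\}$. Then (E1) holds, $o_n=1$, and $\mu_n\le\alpha(E_k)$. Each $l$ lies in the blocks assigned to at most two consecutive $E_k$, so $\Lambda_l\to0$. The weights are fully exciting.

(c) If $\ell>0$, then $d_n\le\omega_n=O(\sqrt{\alpha_n})$, and Theorem 3.2(a) applies.

If $\ell=0$, then $\sum\omega_n=\infty$. For large $n$, put $t_n=n$ and let $s_n$ be the least index with $\theta_{s_n}\ge\theta_n-3$. Then $s_n\to\infty$ and, eventually, $\theta_n-\theta_{s_n}\ge2$. Hence
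$$o_n\ge1-2\omega_{s_n}\to1,\qquad|G_n|\le\frac4{\omega_n},\qquad\mu_n\le3\sup_{l\ge s_n}\frac{\alpha_l}{\omega_l}\to0.$$
If $l\in G_n$, then $\theta_l\le\theta_n\le\theta_l+3$. For large $l$, the $\omega_n$ belonging to such $n$ sum to at most $4$, and $o_n\ge1/2$. Thus
$$\Lambda_l\le64\sup_{n\ge l}\alpha_n/\omega_n^2\to0.$$
Condition (E1) is vacuous, so the weights are fully exciting.

(d) Since $d_n\ge\varepsilon_n=|a_n-\bar a|$, this follows from case (c) of Theorem 3.1 and Theorem 3.2(c).

(e) Necessity follows from (Q). For sufficiency, take $\alpha_n=d_n^2/(1+\sum_{l\le n}d_l^2)$. Then $\alpha_n=o(d_n^2)$, and $\sum\alpha_n=\infty$ by the Abel–Dini theorem. Apply case (c) of Theorem 3.1 with $\nu=1$. □

**Remark 3.5.** Theorem 3.1 compares with [5, Theorem 3.1] as follows.

1. It covers all the problems considered there, with the same limit, and it needs neither inverse strong monotonicity nor the identity (1.2).
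2. It requires moving weights, the step bound $\gamma_i<1/L_i$, and a second evaluation of the combined operator. The number of resolvents per step is unchanged.
3. It omits the conditions $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$, and it allows quasi-nonexpansive $T_i$ and $\sigma_1\sigma_2<1$. These relaxations use standard techniques. The contribution here is the set of sufficient and necessary conditions on the weights.

## 4 Applications

### 4.1 The split-feasibility problem with two operators

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces. For $i=1,2$, let $D_{i,0},D_{i,1}:H_1\to H_2$ be linear with norms at most $L_i$. Let $T_i$ and $g_i$ be as in Theorem 3.1, and put
$$\Xi_i=\{x\in\mathrm{Fix}(T_i):D_{i,0}x\in Q,\ D_{i,1}x\in Q\}.$$
On $H_1\times H_2$, use the constraint set $C\times H_2$ and the data
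$$A_i(x,\xi)=(D_{i,1}^*\xi,-D_{i,1}x),\quad B_i(x,\xi)=(D_{i,0}^*\xi,-D_{i,0}x),\quad f_i(x,\xi)=\sup_{q\in Q}\langle\xi,q\rangle.$$
Extend $T_i$ and $g_i$ by $(x,\xi)\mapsto(T_ix,\xi)$ and $(x,\xi)\mapsto(g_i(x),0)$. The resolvent is
$$(x,\xi)\mapsto\bigl(P_Cx,\ \xi-\gamma_iP_Q(\xi/\gamma_i)\bigr).$$
The only linear operators used at step $n$ are $a_{i,n}D_{i,1}+(1-a_{i,n})D_{i,0}$ and their adjoints.

**Theorem 4.1.** *Suppose that $\Xi_1,\Xi_2\ne\emptyset$, that the parameters are as in Theorem 3.1, and that both weight sequences are fully exciting. Then (3.1) with the above data converges strongly to $(x^*,0)$ and $(y^*,0)$, where $x^*=P_{\Xi_1}g_1(y^*)$ and $y^*=P_{\Xi_2}g_2(x^*)$.*

*Proof.* The operators $A_i,B_i$ are skew, hence monotone, and they are $L_i$-Lipschitz. Let $(x,\xi)$ solve the inequality associated with $D=D_{i,j}$. Testing with $(x,\xi+\eta)$ and using the subadditivity of the support function gives $\langle Dx,\eta\rangle\le\sup_{q\in Q}\langle\eta,q\rangle$ for all $\eta$. Hence $Dx\in Q$.

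Conversely, if $x\in C$ and $Dx\in Q$, then $(x,0)$ is a solution. Thus $\Xi_i\times\{0\}\subset\Omega_i\subset\Xi_i\times H_2$, and $P_{\Omega_i}(u,0)=(P_{\Xi_i}u,0)$. Theorem 3.1 applies. □

### 4.2 The common saddle-point problem

Let $C=C_1\times C_2$ be a product of nonempty closed convex sets. For a differentiable function $\Phi(s,t)$ that is convex in $s$ and concave in $t$, put $\mathcal A_\Phi=(\nabla_s\Phi,-\nabla_t\Phi)$. For a nonzero bilinear $\Phi$ on the whole space, this operator is not inverse strongly monotone, so [5] does not apply.

**Theorem 4.2.** *For $i=1,2$, let $\Phi_{i,0},\Phi_{i,1}$ be convex–concave with $L_i$-Lipschitz gradients, and suppose that their set $\Theta_i$ of common saddle points on $C$ is nonempty. Take $A_i=\mathcal A_{\Phi_{i,1}}$, $B_i=\mathcal A_{\Phi_{i,0}}$, $f_i=0$, and $T_i=I$. Let $g_i$ and the parameters be as in Theorem 3.1. If both weight sequences are fully exciting, or if both are exciting and $C$ is the whole space, then (3.1) converges strongly to $x^*=P_{\Theta_1}g_1(y^*)$ and $y^*=P_{\Theta_2}g_2(x^*)$.*

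*Proof.* The gradient inequalities for convex and concave functions show that $\mathcal A_\Phi$ is monotone and that $VI(C,\mathcal A_\Phi,0)$ is the set of saddle points of $\Phi$ on $C$. Apply Theorem 3.1. □

## 5 Examples

**Example 5.1.** Let $\dim H\ge3$, and take $\alpha_n=1/(3n)$ and $\beta_n=(n+1)/(6n)$, as in [5, Sect. 5]. Corollary 3.4 gives the following criteria, where $s>0$.

| Weights | Problems | Valid exactly when |
|---|---|---|
| Constant except for $a_{n_k}=0$, $a_{n_k+1}=1$ | all | $n_{k+1}/n_k\to1$ |
| Sweep with speed $\omega_n=n^{-s}$ | all | $s<1/2$ |
| $a_n=\frac12+\frac12(-1)^nn^{-s}$ | $\nu$-smooth | $s<\nu/(1+\nu)$ |

For instance, $n_k=\lfloor e^{\sqrt k}\rfloor+2k$ is admissible. The constant weight of [5] is then altered in only $O(\log^2n)$ of the first $n$ steps.

**Example 5.2.** Theorem 3.3 fails in infinite dimensions. On $H=\ell^2\times\ell^2$, put
$$D_ax=\Bigl(\frac{x_{j+1}-ax_j}{j}\Bigr)_{j\ge1},\qquad F_a(x,y)=(-D_a^*y,D_ax).$$
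The operators $A=F_1$ and $B=F_0$ are skew and $2$-Lipschitz. Each $D_a^*$ is injective. Hence $\ker F_1=\{0\}$ and, for $a<1$, $\ker F_a$ is spanned by the unit vector
$$q(a)=\sqrt{1-a^2}\,\bigl((1,a,a^2,\dots),0\bigr).$$
Take $C=H$, $f=0$, $T=I$, $\gamma=1/4$, $\beta_n=1/2$, and $g_i\equiv u=x_1=q(0)$. Then $\Omega=\{0\}$.

A step with $\alpha_n=0$ applies $U_a=(I+K_a)/2$. The operator $K_a$ is normal with norm at most one, and its fixed space is $\ker F_a$. By the spectral theorem, $U_a^m$ tends strongly to the projection $P_a$ onto $\ker F_a$.

For $c<1$, the curve $q$ is Lipschitz on $[0,c]$. Consecutive points $q(jc/N)$ therefore have inner product $1-O(N^{-2})$, and
$$P_cP_{c(N-1)/N}\cdots P_{c/N}\,q(0)\to q(c)\qquad(N\to\infty).$$
So a finite product of the $U_a$ carries $q(0)$ arbitrarily close to $q(c)$. In the same way, another product carries $q(c)$ arbitrarily close to $q(0)$.

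Moreover, $\|F_aq(c)\|\le2\sqrt{1-c^2}$ for all $a\in[0,1]$, so $U_1U_0q(c)-q(c)\to0$ as $c\uparrow1$. For each $k$, there is therefore a finite product $\Pi_k$ of the $U_a$ that contains the adjacent factors $U_1U_0$ and satisfies $\|\Pi_ku-u\|\le2^{-k-1}$.

Let the $k$th cycle consist of one step with $a_n=0$ and $\alpha_n=1/k$, followed by the steps of $\Pi_k$ with $\alpha_n=0$. Condition (i) holds. In a window sequence with $\inf\alpha(W_k)>0$, the number of complete cycles tends to infinity, and each cycle contains a jump from $0$ to $1$. Hence (Q) and the condition of Theorem 3.2(b) both hold.

By (3.2), the first step of a cycle does not increase $\|x_n-u\|$. The remaining steps of the $k$th cycle increase it by at most $2^{-k-1}$ in total. Thus $\|x_n-u\|\le1/2$ at the start of every cycle, and $x_n$ does not converge to $0$, even weakly.

## 6 Conclusion

With Tseng's correction and suitably moving weights, the intermixed combination method converges strongly for monotone Lipschitz operators with common solutions, although the identity (1.2) may fail for every weight. In dimension at least three, the required movement is determined exactly for the families in Corollary 3.4, and for arbitrary weights in the finite-dimensional $1$-smooth case. For arbitrary irregular weights and a prescribed $\{\alpha_n\}$, we do not obtain an exact criterion in infinite dimensions or without $1$-smoothness. Example 5.2 shows that in infinite dimensions such a criterion must be stronger than (Q).
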